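# A Short Proof of the SeqLoRA Forgetting Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal low-rank adapters let one network learn a stream of concepts, but later adapters still disturb earlier ones. The main theorem of Parsa et al. (2026) bounds this forgetting, with high probability, by the activation energy left outside each concept's basis, and identifies the bases that minimize that energy. Its proof combines the Hanson–Wright inequality, Kronecker product identities and a union bound over layers. We give a short, self-contained proof that needs none of the three. After normalization, the squared forgetting is at most a weighted average of squared scalar sub-Gaussian variables, so Jensen's inequality controls the whole network at once. The assumptions are unchanged, the constant is explicit, and a logarithmic dependence on depth disappears. The claims about optimal and random bases follow from one identity. Separate appendices recover the finer form of the bound and the accompanying descent guarantee.

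## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) teaches a pretrained network a new concept by adding a low-rank matrix to its weights. When several adapters are summed, each also acts on the activations of the other concepts. Orthogonal Adaptation (Po et al., 2024) limits this crosstalk with frozen orthogonal bases. SeqLoRA (Parsa et al., 2026) learns each basis in the orthogonal complement of the earlier ones. The main justification for this design is Theorem 2 of that paper, which bounds forgetting in a deep nonlinear network and compares adapted bases with random ones.

To our knowledge, the original proof is the only one available. *Concentration of quadratic forms* is its central tool: the crosstalk at each layer is vectorized and passed to the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The two tail regimes are inverted, a union bound joins the layers, and the resulting matrix norms are finally relaxed to traces. *Shorter proofs of Hanson–Wright*, such as that of Ziemann (2025), lighten the cited input but leave these steps in place. *Spectral arguments* then treat the optimal basis, by citing the variational principle of Fan (1949), and the random basis, by averaging over the orthogonal group.

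The relaxation to traces discards the information that Hanson–Wright supplies. The theorem needs only an upper tail at the scale of the mean, and convexity gives that directly.

The tools we use are standard, and our contribution is the shorter route. Changing one layer at a time is the usual perturbation argument for deep networks (Bartlett et al., 2017; Neyshabur et al., 2018), and the observation that crosstalk sees only the residual is due to Parsa et al. Our scalar lemma is textbook material (Vershynin, 2018), proved with the Gaussian linearization also used by Hsu et al. (2012). Zajkowski (2018) gives related Orlicz-norm estimates for dependent variables. The eigenvalue identity is the excess-risk decomposition from principal component analysis (Reiß and Wahl, 2020). We reprove each of these facts where it is used.

**Contributions.**

- **Main proof.** We prove the full forgetting theorem from one scalar lemma, convexity and one identity (Theorem 1, Appendix B).
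- **Sharper statement.** The confidence factor no longer depends on depth, the minimizing bases are characterized even when eigenvalues tie, and random bases are suboptimal almost surely.
- **Companion results.** We also prove the finer form of the bound (Theorem 2) and the descent guarantee (Theorem 3). The main proof uses neither.

## 2 Problem Formulation

### 2.1 Continual Learning with Orthogonal Adapters

After $i$ of $T$ concepts, the model $\theta_i$ has weights

$$W_i^{(\ell)}=W_0^{(\ell)}+\sum_{k\le i}A_k^{(\ell)}(B_k^{(\ell)})^\top,\qquad \ell=1,\dots,L.$$

Each basis $B_k^{(\ell)}\in\mathbb R^{m_\ell\times r}$ has rank $r$, and $(B_k^{(\ell)})^\top B_i^{(\ell)}=0$ for $k\ne i$. Layer $\ell$ multiplies its input by its weight matrix, and a map $\phi_{\ell+1}$ carries the result to the next layer. The loss $\mathcal L_j$ of concept $j$ is a function of the last output.

### 2.2 Crosstalk and Residual Energy

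Fix a concept $j$. The weights are fixed and the input is random. The *forgetting* is

$$F=\mathcal L_j(\theta_T)-\mathcal L_j(\theta_j).$$

Let $X_\ell\in\mathbb R^{m_\ell\times p}$ be the input to layer $\ell$ under $\theta_j$, and let $P_\ell$ be the orthogonal projector onto the column space of $B_j^{(\ell)}$. The *crosstalk operator* and the *residual* are

$$C_\ell=W_T^{(\ell)}-W_j^{(\ell)},\qquad R_\ell=(I-P_\ell)X_\ell .$$

Assumption 1 (Appendix A) gives Lipschitz constants $\gamma_\ell$ for $\phi_\ell$ and $L_o$ for the loss. It also models the residual as $R_\ell=(\Sigma_\ell^\perp)^{1/2}Z_\ell\Psi_\ell^{1/2}$, where $Z_\ell$ has independent standardized entries of sub-Gaussian norm at most $K$. Put

$$\Gamma_\ell=\prod_{k=\ell+1}^{L}\gamma_k\|W_T^{(k)}\|_2,\qquad \kappa_\ell=\|C_\ell\|_2,\qquad \epsilon_\ell=\operatorname{Tr}(\Psi_\ell)\operatorname{Tr}(\Sigma_\ell^\perp).$$

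With $\Sigma_\ell=\mathbb E X_\ell X_\ell^\top$, expanding the square in each of the two expressions for $R_\ell$ gives

$$\epsilon_\ell=\mathbb E\|R_\ell\|_F^2=\operatorname{Tr}\big((I-P_\ell)\Sigma_\ell\big).\tag{1}$$

**Example 1 (Warm-up: the factor to aim for).** Take one layer and two concepts, with $W_0=0$, $A_1=0$, $A_2=1$, $B_1=e_1$ and $B_2=e_2$. Let the input be $(0,g)^\top$ with $g$ standard normal, and let the loss be the absolute value of the output. For $j=1$ we have $\Gamma_1\kappa_1\sqrt{\epsilon_1}=1$ and $F=|g|$. A bound with failure probability $\xi$ therefore needs a factor of order $\sqrt{\log(1/\xi)}$ as $\xi\to0$.

## 3 Proposed Proof

### 3.1 Reduction to a Weighted Average

Write $S=\sum_\ell\Gamma_\ell\kappa_\ell\sqrt{\epsilon_\ell}$. We show that

$$\left(\frac{\max(F,0)}{L_oS}\right)^2\le\text{a weighted average of the squared, standardized entries of }R_1,\dots,R_L.$$

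Each square has a bounded exponential moment. By convexity the average obeys the same bound, however the entries and layers depend on each other. Markov's inequality finishes the argument.

### 3.2 Theoretical Results

The following contains Theorem 2 of Parsa et al. (2026), which states part 1 in the form $F=\mathcal O(S)$.

**Theorem 1 (Forgetting and the choice of basis).** *Suppose Assumption 1 holds.*

1. ***Forgetting bound.*** *For every $\xi\in(0,1)$, with probability at least $1-\xi$,*
$$\mathcal L_j(\theta_T)-\mathcal L_j(\theta_j)\le L_oK\sqrt{8\log(2/\xi)}\;\sum_{\ell=1}^L\Gamma_\ell\kappa_\ell\sqrt{\epsilon_\ell}.$$

2. ***Optimal bases.*** *Fix a layer $\ell$ and its matrix $\Sigma_\ell$. Let $V$ be the orthogonal complement of the earlier bases, with dimension $d\ge r$ and projector $P_V$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $P_V\Sigma_\ell P_V$ on $V$. An $r$-dimensional subspace of $V$ minimizes the residual energy (1) if and only if it is spanned by eigenvectors for $\lambda_1,\dots,\lambda_r$. The minimum is $\operatorname{Tr}\Sigma_\ell-\sum_{q\le r}\lambda_q$.*

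3. ***Random bases.*** *The energy of a uniformly random $r$-dimensional subspace of $V$ exceeds the minimum by $\sum_{q\le r}\lambda_q-\frac rd\sum_{q\le d}\lambda_q$ in expectation. If $r=d$ or $\lambda_1=\lambda_d$, every subspace is optimal. Otherwise the excess is positive almost surely.*

*Proof.* See Appendix B. ∎

The original proof yields a factor of order $K\sqrt{\log(2L/\xi)}$. Part 1 removes the $L$, and its dependence on $\xi$ matches Example 1.

On the way to their theorem, Parsa et al. obtain a finer inequality that separates the mean crosstalk from its fluctuation. It too holds without a union bound.

**Theorem 2 (Finer form).** *Suppose Assumption 1 holds. For $\xi\in(0,1)$ put $u=\log(1/\xi)$, $Q_\ell=C_\ell(\Sigma_\ell^\perp)^{1/2}$, $\mu_\ell=\operatorname{Tr}(\Psi_\ell)\|Q_\ell\|_F^2$ and*

$$t_\ell=K^2\max\Big\{\sqrt{288u}\,\|\Psi_\ell\|_F\|Q_\ell^\top Q_\ell\|_F,\;\;288u\,\|\Psi_\ell\|_2\|Q_\ell\|_2^2\Big\}.$$

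*With probability at least $1-\xi$, we have $F\le L_o\sum_\ell\Gamma_\ell\sqrt{\mu_\ell+t_\ell}$.*

*Proof.* See Appendix C. ∎

The remaining guarantee, Theorem 1 of Parsa et al., concerns training. Let $\mathcal L(A,B)$ be the training loss of the current concept, and let $\Pi$ project onto the linear space of matrices $B$ orthogonal to the earlier bases. From a feasible $B^0$, the bilevel iteration is

$$a_k(B)=A^k-\alpha\nabla_A\mathcal L(A^k,B),\qquad \Phi_k(B)=\mathcal L(a_k(B),B),$$

$$B^{k+1}=B^k-\beta\,\Pi\nabla\Phi_k(B^k),\qquad A^{k+1}=a_k(B^{k+1}).$$

**Theorem 3 (Descent and stationarity).** *Under Assumption 2 (Appendix A), the gradients $\nabla\Phi_k$ share a Lipschitz constant $L_\Phi\le\Lambda(1+\alpha^2\Lambda^2)+\alpha\rho M$. If $0<\alpha<2/\Lambda$ and $0<\beta<2/L_\Phi$, then $\mathcal L(A^k,B^k)$ is nonincreasing, and both $\nabla_A\mathcal L(A^k,B^k)$ and $\Pi\nabla_B\mathcal L(A^k,B^k)$ tend to zero. In particular, every limit point is a critical point of the constrained problem.*

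*Proof.* See Appendix D. ∎

## 4 Limitations and Discussion

*Model.* We keep the original assumptions, including exact orthogonality and fixed weights. Parts 2 and 3 of Theorem 1 concern the residual energy at one layer. They do not say that training finds the minimizer.

*Finer form.* For one layer, Theorem 2 amounts to the upper tail of Hanson–Wright for positive semidefinite forms. Appendix C therefore has to prove that tail, whereas the main theorem does not need it.

*Convergence.* Like the original proof, Theorem 3 treats exact projection and one local step per factor. The original statement speaks of convergence to a critical point, while its proof establishes that the stationarity residuals vanish. The iterates themselves need not converge: $\mathcal L(A,B)=\log(1+e^{-A_{11}})$ satisfies Assumption 2 and has no critical point.

## 5 Conclusion

The SeqLoRA forgetting bound follows from a telescoping sum and convexity, with an explicit constant that does not depend on depth. One identity with nonnegative terms then determines the optimal bases and shows that, outside the degenerate cases, a random basis is almost never among them.

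## A Mathematical Preliminaries

### A.1 Notations

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. The condition $\|z\|_{\psi_2}\le K$ means $\mathbb Ee^{z^2/K^2}\le2$. The symbols $g,g_1,g_2,\dots$ denote standard normal variables, independent of each other and of everything else.

### A.2 Assumptions

**Assumption 1** (Assumption 2 of Parsa et al.).

1. The map $\phi_\ell$ feeding layer $\ell$ is $\gamma_\ell$-Lipschitz, and the loss is an $L_o$-Lipschitz function of the last output, both in Frobenius norm.
2. For each $\ell$, $R_\ell=(\Sigma_\ell^\perp)^{1/2}Z_\ell\Psi_\ell^{1/2}$ with fixed positive semidefinite $\Sigma_\ell^\perp$ and $\Psi_\ell$. The entries of $Z_\ell$ are independent, with mean zero, variance one and $\psi_2$-norm at most $K$.

We index $\gamma_\ell$ by the layer it feeds, as the original definition of $\Gamma_\ell$ requires. No independence between layers is assumed.

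**Assumption 2** (Assumption 1 of Parsa et al.; used only for Theorem 3). The training loss $\mathcal L\ge0$ is twice differentiable with $\Lambda$-Lipschitz gradient. Its mixed derivative $\nabla^2_{AB}\mathcal L$ is $\rho$-Lipschitz in $B$ in operator norm, and $\|\nabla_A\mathcal L\|_F\le M$.

## B Proof of Theorem 1

### B.1 Bounding the Forgetting

**Lemma 1.** *Let $U=\sum_ic_iz_i$, where $\sum_ic_i^2=1$ and the $z_i$ are independent and centered with $\|z_i\|_{\psi_2}\le K$. Then $\mathbb Ee^{U^2/(8K^2)}\le\sqrt2$.*

*Proof.* Rescale so that $K=1$. For $|t|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb Ee^{tz_i}\le\mathbb Ee^{t^2z_i^2}\le2^{t^2}$. For $|t|>1$, the inequality $tz_i\le(t^2+z_i^2)/2$ gives $\mathbb Ee^{tz_i}\le\sqrt2\,e^{t^2/2}$. Both bounds are at most $e^{t^2}$, so independence yields $\mathbb Ee^{tU}\le e^{t^2}$ for all $t$. Integrating first over $g$, and alternatively first over $U$,

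$$\mathbb Ee^{U^2/8}=\mathbb Ee^{gU/2}\le\mathbb Ee^{g^2/4}=\sqrt2.\qquad∎$$

*Proof of part 1.* Orthogonality of the bases gives $C_\ell P_\ell=0$, so $C_\ell X_\ell=C_\ell R_\ell$. Turn $\theta_j$ into $\theta_T$ one layer at a time, starting from the last. When layer $\ell$ is switched, its input is still $X_\ell$, so its output changes by $C_\ell R_\ell$. The later layers and the loss amplify this change by at most $L_o\Gamma_\ell$. Summing,

$$F\le L_o\sum_\ell\Gamma_\ell\|C_\ell R_\ell\|_F\le L_o\sum_\ell\Gamma_\ell\kappa_\ell\|R_\ell\|_F.\tag{2}$$

Layers with $\Gamma_\ell\kappa_\ell\sqrt{\epsilon_\ell}=0$ contribute zero almost surely, so we omit them. If no layer remains, or if $L_o=0$, there is nothing to prove. Put $w_\ell=\Gamma_\ell\kappa_\ell\sqrt{\epsilon_\ell}/S$, so that $\sum_\ell w_\ell=1$.

Each entry of $R_\ell$ is a linear combination of entries of $Z_\ell$. Write entry $(a,b)$ as $\sigma_{\ell ab}U_{\ell ab}$, where $\sigma_{\ell ab}$ is its standard deviation and $U_{\ell ab}$ is as in Lemma 1. By (1), $\sum_{a,b}\sigma_{\ell ab}^2=\epsilon_\ell$. By (2) and convexity of the square,

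$$\left(\frac{\max(F,0)}{L_oS}\right)^2\le\left(\sum_\ell w_\ell\frac{\|R_\ell\|_F}{\sqrt{\epsilon_\ell}}\right)^2\le\sum_{\ell,a,b}\frac{w_\ell\,\sigma_{\ell ab}^2}{\epsilon_\ell}\,U_{\ell ab}^2=:Y.$$

The coefficients in $Y$ are nonnegative and sum to one. Convexity of the exponential and Lemma 1 therefore give $\mathbb Ee^{Y/(8K^2)}\le\sqrt2$. By Markov's inequality, $Y>8K^2\log(2/\xi)$ has probability at most $\xi$. ∎

### B.2 Optimal and Random Bases

*Proof of parts 2 and 3.* Let $v_1,\dots,v_d$ be an orthonormal basis of $V$ consisting of eigenvectors for $\lambda_1,\dots,\lambda_d$. For the projector $P$ onto an $r$-dimensional subspace of $V$, put $p_q=\|Pv_q\|^2$. Then $0\le p_q\le1$ and $\sum_qp_q=r$. Since $P=P_VPP_V$, the energy (1) equals $\operatorname{Tr}\Sigma_\ell-\sum_q\lambda_qp_q$. Its excess over the claimed minimum is

$$\sum_{q\le r}\lambda_q-\sum_{q\le d}\lambda_qp_q=\sum_{q\le r}(\lambda_q-\lambda_r)(1-p_q)+\sum_{q>r}(\lambda_r-\lambda_q)\,p_q,\tag{3}$$

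where the equality uses $\sum_qp_q=r$.

Every term on the right is nonnegative. All of them vanish exactly when the subspace contains each $v_q$ with $\lambda_q>\lambda_r$ and is orthogonal to each $v_q$ with $\lambda_q<\lambda_r$. Its remaining directions then lie in the eigenspace of $\lambda_r$. This proves part 2.

For a uniformly random subspace, rotation invariance gives each $p_q$ the law of $(g_1^2+\dots+g_r^2)/(g_1^2+\dots+g_d^2)$. Its mean is $r/d$, which gives the expected excess. If $r=d$ or $\lambda_1=\lambda_d$, then (3) is identically zero. Otherwise $0<p_q<1$ almost surely, and $\lambda_1>\lambda_r$ or $\lambda_r>\lambda_d$. The term $q=1$ or the term $q=d$ in (3) is then positive. ∎

This completes the proof of the main theorem.

## C Proof of Theorem 2

We replace coordinates by Gaussians one at a time. Ziemann (2025) does this for the off-diagonal part of a quadratic form, and Skórski (2027) does it for the whole form when the variance proxy equals the variance. To center at the exact mean for general $K$, we replace $z_i$ and $z_i^2-1$ together.

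**Lemma 2.** *Let $z$ have independent entries with mean zero, variance one and $\psi_2$-norm at most $K$. If $H$ is positive semidefinite and $\|H\|_2\le1/(24K^2)$, then*

$$\mathbb Ee^{z^\top Hz-\operatorname{Tr}H}\le e^{72K^4\|H\|_F^2}.$$

*Proof.* Put $s=6K^2$, and note that $K\ge1$ because $e^{1/K^2}\le2$ by Jensen's inequality. For $0\le x\le1/4$ and real $y$, Gaussian integration gives

$$\log\mathbb Ee^{x(g^2-1)+yg}=\psi(x)+\frac{y^2}{2(1-2x)},\qquad \psi(x)=\sum_{k\ge2}\frac{(2x)^k}{2k}\in[x^2,2x^2].\tag{4}$$

Let $0\le a\le1/(4s)$ and $b\in\mathbb R$. Put $N=a(z_i^2-1)+bz_i$ and $\eta=z_i^2/K^2$. Using $|bz_i|\le\eta/4+K^2b^2$, then $\max(\eta,1)^2\le3e^{\eta/2}$ and $\eta\le e^{\eta/2}$, we obtain

$$\max(N,0)\le\eta/2+K^2b^2,\qquad N^2/2\le a^2(z_i^2-1)^2+b^2z_i^2\le(3K^4a^2+K^2b^2)e^{\eta/2}.$$

Taylor's theorem gives $e^N\le1+N+\tfrac12N^2e^{\max(N,0)}$. Since $\mathbb EN=0$ and $\mathbb Ee^\eta\le2$,

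$$\mathbb Ee^N\le1+(6K^4a^2+2K^2b^2)e^{K^2b^2}\le e^{s^2a^2+sb^2/2}\le\mathbb Ee^{as(g^2-1)+b\sqrt s\,g},\tag{5}$$

where the last step uses (4).

Now write $z^\top Hz-\operatorname{Tr}H=\sum_iH_{ii}(z_i^2-1)+\sum_{i\ne k}H_{ik}z_iz_k$. Given the other coordinates, this is affine in the pair $(z_i^2-1,\,z_i)$, with first coefficient $H_{ii}\in[0,1/(4s)]$. By (5), replacing that pair with $(s(g_i^2-1),\,\sqrt s\,g_i)$ cannot decrease the exponential moment. After doing so for each $i$ in turn, the exponent is $s(G^\top HG-\operatorname{Tr}H)$ with $G=(g_i)_i$. Diagonalize $H$, with eigenvalues $h_i$. By (4), the logarithm of the exponential moment is then $\sum_i\psi(sh_i)\le2s^2\|H\|_F^2$. ∎

*Proof of Theorem 2.* We have $Y_\ell:=\|C_\ell R_\ell\|_F^2=z^\top H_\ell z$, where $z=\operatorname{vec}Z_\ell$ and $H_\ell=\Psi_\ell\otimes Q_\ell^\top Q_\ell$. Trace, Frobenius norm and operator norm are multiplicative under $\otimes$, so

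$$\mu_\ell=\operatorname{Tr}H_\ell,\qquad t_\ell=K^2\max\{\sqrt{288u}\,\|H_\ell\|_F,\ 288u\|H_\ell\|_2\}.$$

Omit layers with $\Gamma_\ell H_\ell=0$, which contribute nothing, and put $D_\ell=(Y_\ell-\mu_\ell)/t_\ell$. Lemma 2 applied to $2uH_\ell/t_\ell$ gives $\mathbb Ee^{2uD_\ell}\le e^u$. By concavity of the square root,

$$\sqrt{Y_\ell}-\sqrt{\mu_\ell+t_\ell}\le\frac{t_\ell}{2\sqrt{\mu_\ell+t_\ell}}\,(D_\ell-1).$$

Take weights $w_\ell$ proportional to $\Gamma_\ell t_\ell/\sqrt{\mu_\ell+t_\ell}$ and summing to one. By the first inequality in (2), the claimed bound can fail only if $\sum_\ell w_\ell D_\ell>1$. By Markov's inequality and convexity, this has probability at most $e^{-2u}\sum_\ell w_\ell\,\mathbb Ee^{2uD_\ell}\le e^{-u}=\xi$. ∎

## D Proof of Theorem 3

We follow the descent scheme of Parsa et al., with the smoothness estimate condensed into one use of the chain rule.

Fix $k$ and write $a=a_k$ and $h(B)=(a(B),B)$, so that $\Phi_k=\mathcal L\circ h$. The derivative $Da$ has norm at most $\alpha\Lambda$ and is $\alpha\rho$-Lipschitz. Hence $h$ is $c$-Lipschitz with $c=\sqrt{1+\alpha^2\Lambda^2}$. With $*$ denoting the adjoint,

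$$\nabla\Phi_k(B)-\nabla\Phi_k(B')=Dh(B)^*\big[\nabla\mathcal L(h(B))-\nabla\mathcal L(h(B'))\big]+\big[Da(B)-Da(B')\big]^*\nabla_A\mathcal L(h(B')).$$

The right side has norm at most $(c^2\Lambda+\alpha\rho M)\|B-B'\|_F$, which bounds $L_\Phi$.

Put $G_k=\nabla_A\mathcal L(A^k,B^k)$ and $E_k=\Pi\nabla\Phi_k(B^k)$. A function $f$ with $\tau$-Lipschitz gradient satisfies $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac\tau2\|v\|^2$. Apply this to $\mathcal L(\cdot,B^k)$ with $v=-\alpha G_k$, and to $\Phi_k$ with $v=-\beta E_k$. Since $\Phi_k(B^k)=\mathcal L(A^k-\alpha G_k,B^k)$ and $\Phi_k(B^{k+1})=\mathcal L(A^{k+1},B^{k+1})$,

$$\mathcal L(A^k,B^k)-\mathcal L(A^{k+1},B^{k+1})\ge\alpha\Big(1-\frac{\alpha\Lambda}2\Big)\|G_k\|_F^2+\beta\Big(1-\frac{\beta L_\Phi}2\Big)\|E_k\|_F^2 .$$

These coefficients exceed the original ones, $\alpha(1-\alpha\Lambda)/2$ and $\beta(1-\beta L_\Phi)/2$, which peak at $\alpha=1/(2\Lambda)$ and $\beta=1/(2L_\Phi)$. Summing over $k$ and using $\mathcal L\ge0$ shows that $G_k\to0$ and $E_k\to0$. Finally,

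$$\nabla\Phi_k(B^k)-\nabla_B\mathcal L(A^k,B^k)=Dh(B^k)^*\big[\nabla\mathcal L(A^k-\alpha G_k,B^k)-\nabla\mathcal L(A^k,B^k)\big]+Da(B^k)^*G_k$$

has norm at most $(c+1)\alpha\Lambda\|G_k\|_F$. Hence $\Pi\nabla_B\mathcal L(A^k,B^k)\to0$. The iterates are feasible and $\nabla\mathcal L$ is continuous, so every limit point is critical. ∎
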